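# LOG-CONCAVE ESTIMATES IN STOCHASTIC PROGRAMMING — A CONDITIONAL LOWER BOUND IN THE CASE OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

A chance constrained problem with convex data and log-concave right-hand sides is convex. The empirical measure estimates such a problem well, but it destroys the convexity. Kaňková [12] obtained accuracy and convexity together by assuming that only the location of the distribution is unknown. We ask whether an accurate log-concave estimate can still be computed when the shape is unknown.

We prove that it cannot, provided that sparse parities with noise are hard to learn. Consider any estimate that works in time polynomial in the number of constraints and returns a log-concave measure described by a convex body and a convex potential. Its worst-case error in the optimal value does not tend to zero as the number of constraints grows, whatever polynomial number of observations it uses. This holds for smooth, strongly log-concave distributions with known mean, where the error of the empirical measure does tend to zero. The main tool is an unconditional algorithmic regularity theorem for log-concave measures.

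For the same distributions we show that a weaker goal is attainable in polynomial time: an accurate measure, not necessarily log-concave, that keeps one-sided constraints convex above a fixed probability level. Finally, assuming the hardness of continuous learning with errors, we exclude inverse-polynomial accuracy of log-concave estimates of the above kind for constraints with random coefficients.

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_\ell)$ be a random vector with distribution $P$. Let $\mathcal X\subset\mathbb R^n$ be a convex set, $g$ a concave function and $f=(f_1,\dots,f_\ell)$ a vector of convex functions. We consider the problem

$$\max\{g(x)\mid x\in\mathcal X_P(\alpha)\},\qquad \mathcal X_P(\alpha)=\{x\in\mathcal X:\ P\{f_i(x)\le\xi_i,\ i=1,\dots,\ell\}\ge\alpha\}.\tag{1}$$

If $P$ is log-concave, then (1) is convex, and so is every chance constraint that is jointly convex in $(x,\xi)$ [23]. For finitely supported measures, such as the empirical measure $P_N$ of $N$ independent observations, (1) is NP-hard in general [21]. One would therefore like to estimate $P$ by a log-concave measure $Q$.

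To measure the error, fix an interval of levels $I=[\alpha_1,\alpha_2]$, $0<\alpha_1<\alpha_2<1$. For $b\in[-\infty,\infty)^\ell$ with at least one finite entry, put

$$\varphi_P(b,\alpha)=\max\{x\in\mathbb R:\ P\{b_i+x\le\xi_i,\ i=1,\dots,\ell\}\ge\alpha\},$$

$$e(P,Q)=\sup_{b,\ \alpha\in I}|\varphi_P(b,\alpha)-\varphi_Q(b,\alpha)|.\tag{2}$$

The number $\varphi_P(b,\alpha)$ is the optimal value of a problem (1) with one variable. These problems control all the others, because $\mathcal X_P(\alpha)=\{x\in\mathcal X:\varphi_P(f(x),\alpha)\ge0\}$. If $e(P,Q)\le\varepsilon$, then $\mathcal X_Q(\alpha)$ lies between the feasible sets of the two shifts of $P$ by $\pm\varepsilon(1,\dots,1)$. Lemma 3 of [12] compares such sets under a growth condition on $f$.

We write $e_k(P,Q)$ for the supremum in (2) restricted to vectors $b$ with $k$ entries equal to $0$ and the others equal to $-\infty$. Thus $e_k\le e$.

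If $P$ and $Q$ are shifts of one measure by $a$ and $\hat a$, then $e(P,Q)\le\max_i|a_i-\hat a_i|$. This is the situation of [12]. We study the opposite one, where the mean is known and the shape is not. Let $\mathcal P_\ell$ be the family of distributions on $\mathbb R^\ell$ with mean zero and density $e^{-U}$, where $U\in C^2$ and all eigenvalues of $\nabla^2U$ lie in $[1/2,2]$.

Our lower bound rests on the **noisy parity problem** with parameters $k\ge2$ and $\rho\in(0,1)$. A set $S\subset\{1,\dots,\ell\}$ with $k$ elements is unknown. We may draw independent vectors $\zeta\in\{-1,1\}^\ell$ with probabilities

$$2^{-\ell}\Big(1+\rho\prod_{i\in S}\zeta_i\Big),\tag{3}$$

and we must find $S$ with probability at least $2/3$. The usual version with noisy labels reduces to this one by treating the label as a coordinate. In the known algorithms, such as [25], the exponent of $\ell$ grows linearly in $k$. We assume much less.

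**(SP)** There is no constant $c$ such that, for every $k$ and $\rho$, the noisy parity problem can be solved in time $O_{k,\rho}(\ell^c)$.

If (SP) failed, Boolean functions of $k$ unknown variables could be learned from uniform examples with an exponent independent of $k$ [10]. Whether this is possible is a long-standing open problem.

The main result is Theorem 3. It converts any sufficiently accurate log-concave estimate, explicit in the sense of Definition 2, into an algorithm for the noisy parity problem. Under (SP), no such estimate working in polynomial time has an error tending to zero uniformly on $\mathcal P_\ell$ as $\ell\to\infty$ (Corollary 2). Theorem 2 shows what remains possible.

**Remarks.**

1. On the line there are log-concave estimates with a nearly parametric rate in the Wasserstein distance [22]. In any dimension, the log-concave maximum likelihood estimate [5] can be approximated in polynomial time [1]. The minimax lower bounds of [14] concern the Hellinger distance and apply to all estimates. We know of no earlier lower bound for efficient log-concave estimates in a distance in which polynomially many observations suffice.

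2. Noisy parity has been used to prove hardness of learning a distribution in relative entropy [13] and of learning a Markov random field [18]. In those problems the required accuracy itself reveals the parity. Accuracy in (2) cannot do so under (SP), since the raw sample already has it. Here it is log-concavity that makes the parity visible. The role it plays resembles that of query access in [11].

## 2. SOME AUXILIARY ASSERTIONS AND DEFINITIONS

As is customary for algorithms on convex bodies, we count elementary operations on real numbers and random draws, and we do not discuss rounding. The hardness assumptions refer to the same model. The Euclidean and operator norms are both denoted by $\|\cdot\|$.

**Definition 1.** A *convex model of size $R$* consists of a convex body $K\subset\mathbb R^m$, $m\le R$, and a convex function $V:K\to[0,R]$ such that

1. $K$ contains the unit ball and is contained in the centred ball of radius $R$,
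2. membership in $K$ and the values of $V$ are computed by given programs in at most $R$ steps.

Its measure $\mu$ has density proportional to $e^{-V}$ on $K$. An *explicit log-concave measure of size $R$* is the image of such a $\mu$ under a given affine map whose linear part has norm at most $R$.

**Definition 2.** An *explicit log-concave estimate working in time* $R(\ell)\ge\ell$ is a randomized algorithm that reads independent observations of $\xi$, stops within $R(\ell)$ steps, and returns an explicit log-concave measure $Q$ of size $R(\ell)$.

No formula is prescribed for $Q$, and auxiliary variables are allowed. After an affine normalization and a negligible truncation, Definition 1 covers normal distributions, uniform distributions on polytopes, the estimate of [5], and convolutions of these.

We use four known facts.

i) Log-concavity is preserved by affine maps, convolution and conditioning on convex sets. If $P$ is log-concave, so is the function $z\mapsto P\{\xi\ge z\}$ [23].

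ii) Suppose that a probability density on an affine subspace is $e^{-t\|x\|^2/2}$ times a log-concave function. Then $\operatorname{Var}q\le t^{-1}\mathsf E\|\nabla q\|^2$ for locally Lipschitz $q$. A 1-Lipschitz function deviates from its mean by more than $L$ with probability at most $2e^{-tL^2/2}$. See [3], [16].

iii) A log-concave random variable $Z$ with variance $\sigma^2>0$ has density at most $1/\sigma$, and $\Pr\{|Z-\mathsf EZ|\ge u\sigma\}\le e^{1-u}$ [20].

iv) Given a convex model of size $R$, one can draw a point of $K$ whose law is within $\eta$ of $\mu$ in total variation, in time polynomial in $R$ and $1/\eta$ [6], [20]. It suffices to sample almost uniformly from the convex body $\{(w,z)\in K\times\mathbb R^p:\|z\|\le1-V(w)/p\}$, with $p$ of order $R^2/\eta$.

Write $\Delta(P,Q)=\sup_z|P\{\xi\ge z\}-Q\{\xi\ge z\}|$. If $\Delta(P,Q)\le\eta<\min(\alpha,1-\alpha)$, then by definition

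$$\varphi_P(b,\alpha+\eta)\le\varphi_Q(b,\alpha)\le\varphi_P(b,\alpha-\eta).\tag{4}$$

**Lemma 1.** If $P\in\mathcal P_\ell$, then $\varphi_P(b,\cdot)$ is Lipschitz on every compact subinterval of $(0,1)$, with a constant depending only on that subinterval.

Proof. The function $\min_i(\xi_i-b_i)$ is 1-Lipschitz, so its variance is at most 2 by ii). By Chebyshev's inequality, $\varphi_P(b,\alpha)$ differs from its mean by at most $(2/\min(\alpha,1-\alpha))^{1/2}$. By i), $\varphi_P(b,\alpha)$ is concave in $\log\alpha$. A concave function is Lipschitz on an interval, with a constant controlled by its oscillation on a larger one. □

The next two lemmas use Eldan's stochastic localization [7], in the form presented in [16]. Let $X$ be a bounded log-concave random vector in $\mathbb R^\ell$, possibly degenerate. Let $B_t$ be an independent Brownian motion, and put $Y_t=tX+B_t$. The subscript $t$ in $\mathsf E_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ denotes conditioning on $(Y_s)_{s\le t}$.

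The conditional law of $X$ has density proportional to $\exp(\langle Y_t,x\rangle-t\|x\|^2/2)$ with respect to the law of $X$. Hence ii) applies to it. Moreover, $W_t=Y_t-\int_0^t\mathsf E_sX\,ds$ is a Brownian motion, and for bounded measurable $q$,

$$d\,\mathsf E_tq(X)=\langle\operatorname{Cov}_t(q(X),X),dW_t\rangle.\tag{5}$$

Fix $t_0>0$ and a $\Lambda$-Lipschitz function $\psi:\mathbb R\to[0,1]$. Define

$$m_i(t)=\mathsf E_t\psi(X_i),\qquad c_i(t)=\operatorname{Cov}_t(\psi(X_i),X)\in\mathbb R^\ell,$$

$$w_{ij}=\int_{t_0}^\infty\mathsf E|\langle c_i(t),c_j(t)\rangle|\,dt,\qquad d_{ij}=\mathsf E|m_i(t_0)-m_j(t_0)|.\tag{6}$$

**Lemma 2.** For every set $T$ of indices,

$$\Big|\mathsf E\prod_{i\in T}\psi(X_i)-\mathsf E\prod_{i\in T}m_i(t_0)\Big|\le\sum_{i,j\in T,\ i<j}w_{ij}.\tag{7}$$

For every $i$ we have $\|c_i(t)\|\le\Lambda/t$ and

$$\sum_{j=1}^\ell w_{ij}\le\frac\Lambda2\sqrt{\ell/t_0}.\tag{8}$$

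Proof. The martingales $m_i$ take values in $[0,1]$ and satisfy $dm_i=\langle c_i,dW\rangle$. They converge in $L^2$ to $\psi(X_i)$, because $\operatorname{Var}_t\psi(X_i)\le\Lambda^2/t$. By Itô's formula, the drift of $\prod_{i\in T}m_i$ is

$$\sum_{i,j\in T,\ i<j}\langle c_i,c_j\rangle\prod_{r\in T\setminus\{i,j\}}m_r.$$

Integrating from $t_0$ and taking expectations gives (7).

Let $C_t$ be the matrix with rows $c_i(t)$. For unit vectors $u,v$, the function $\sum_iu_i\psi(x_i)$ is $\Lambda$-Lipschitz. So ii) and the Cauchy–Schwarz inequality give

$$\langle u,C_tv\rangle=\operatorname{Cov}_t\Big(\sum_iu_i\psi(X_i),\langle v,X\rangle\Big)\le\Lambda/t.$$

Thus $\|c_i\|\le\|C_t\|\le\Lambda/t$, and

$$\sum_j|\langle c_i,c_j\rangle|\le\sqrt\ell\,\|C_tc_i\|\le\sqrt\ell\,\Lambda\|c_i\|/t.$$

By Itô's isometry, $\int_0^\infty\mathsf E\|c_i\|^2dt=\operatorname{Var}\psi(X_i)\le1/4$. Since $\int_{t_0}^\infty t^{-2}dt=1/t_0$, the Cauchy–Schwarz inequality yields (8). □

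**Lemma 3.** For all $D,\delta>0$ there is a number $M(D,\delta)$ with the following property. If $\operatorname{Var}X_i\le1$ for all $i$ and $t_0=D/\ell$, then every set of indices with pairwise distances $d_{ij}>4\delta$ has at most $M(D,\delta)$ elements.

Proof. Put $\bar X=X-\mathsf EX$ and let $\nu$ be the law of $B_{t_0}$. Given $\bar X=x$, the vector $Y_{t_0}-t_0\mathsf EX$ has density $L(x,y)=\exp(\langle x,y\rangle-t_0\|x\|^2/2)$ with respect to $\nu$. By Bayes' formula,

$$d_{ij}=\|v_i-v_j\|_{L^1(\nu)},\qquad v_i(y)=\mathsf E[\psi(X_i)L(\bar X,y)].$$

The event $\mathcal E=\{t_0\|\bar X\|^2\le D/\delta\}$ has probability at least $1-\delta$ by Markov's inequality. Define an operator from the square integrable functions of $X$ to $L^2(\nu)$ by

$$(\mathcal Kq)(y)=\mathsf E[q(X)1_{\mathcal E}L(\bar X,y)].$$

Its squared Hilbert–Schmidt norm is $\mathsf E[1_{\mathcal E}\exp(t_0\|\bar X\|^2)]\le e^{D/\delta}$.

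Let $\tilde v_i$ be the image of $\psi(X_i)$ under $\mathcal K$. Then $\|v_i-\tilde v_i\|_{L^1(\nu)}\le\delta$. For indices in the given set, the $\tilde v_i$ are therefore more than $2\delta$ apart in $L^1(\nu)$, and hence in $L^2(\nu)$.

At most $4\delta^{-2}e^{D/\delta}$ singular values of $\mathcal K$ exceed $\delta/2$. Projection onto the corresponding subspace of $L^2(\nu)$ moves each $\tilde v_i$ by at most $\delta/2$. We obtain $\delta$-separated points in a ball of radius $e^{D/(2\delta)}$ and dimension at most $4\delta^{-2}e^{D/\delta}$. Their number is bounded in terms of $D$ and $\delta$. □

## 3. STABILITY RESULTS

We now study how the probability of $k$ linear constraints changes when they are replaced by $k$ others from a long list. For a log-concave measure, this probability is almost determined by a bounded number of types of constraints, unless the system contains one of a few exceptional pairs. The empty set and the whole space are counted among the half-spaces.

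**Theorem 1.** For every $k\ge2$ and $\theta,\beta\in(0,1)$ there is $M=M(k,\theta,\beta)$ with the following property. Let $\mu$ be given by a convex model of size $R$, and let $H_1,\dots,H_\ell$ be closed half-spaces. Then there exist

1. a partition of $\{1,\dots,\ell\}$ into at most $M$ classes,
2. a graph $\Gamma_0$ on $\{1,\dots,\ell\}$ with all degrees at most $\beta\ell$,

such that

$$|\mu(H_{i_1}\cap\dots\cap H_{i_k})-\mu(H_{j_1}\cap\dots\cap H_{j_k})|\le\theta\tag{9}$$

whenever each of the two tuples consists of distinct indices spanning no edge of $\Gamma_0$, and $i_r,j_r$ lie in the same class for every $r$.

A randomized algorithm finds such a partition and graph with probability at least $9/10$ in time $O_{k,\theta,\beta}((\ell+R)^a)$, where $a$ is an absolute constant.

Proof. Put

$$\delta=\frac{\theta}{10k^2},\qquad D=\frac1{4\beta^2\delta^4},\qquad t_0=\frac D\ell,\qquad\psi(x)=\min\{1,\max\{0,1+x/\delta\}\},$$

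so that $\Lambda=1/\delta$. Let $w$ have law $\mu$. Write $H_i=\{X_i\ge0\}$, where $X_i=X_i(w)$ is affine and is scaled so that $1/4\le\operatorname{Var}X_i\le1$. For the whole space take $X_i=1$, and for the empty set take $X_i=-1$. The vector $X$ is bounded and log-concave. By iii),

$$\mathsf E|\psi(X_i)-1_{H_i}|\le2\delta.\tag{10}$$

Let $\hat w_{ij}$ and $\hat d_{ij}$ be symmetric arrays within $\delta$ of the numbers (6).

Join $i\ne j$ in $\Gamma_0$ if $\hat w_{ij}>2\delta$. Then $w_{ij}>\delta$ on edges, and $w_{ij}\le3\delta$ for all other pairs $i\ne j$. By (8), $\sum_jw_{ij}\le\beta\delta\ell$, so all degrees are at most $\beta\ell$.

Next choose greedily a maximal set of centres with pairwise $\hat d_{ij}>5\delta$. By Lemma 3 there are at most $M(D,\delta)$ centres. Assign every index to a centre at $\hat d$-distance at most $5\delta$. Two indices in one class then satisfy $d_{ij}\le12\delta$.

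Consider two tuples as in the assertion. By (10) and (7), the probability of each intersection differs from the corresponding $\mathsf E\prod m_i(t_0)$ by at most $2k\delta+3\binom k2\delta$. These two expectations differ by at most $\sum_rd_{i_rj_r}\le12k\delta$. The total is $(3k^2+13k)\delta\le\theta$, which proves (9).

It remains to compute the scaling and the arrays. Below, "polynomial" means polynomial in $\ell+R$, of absolute degree and with coefficients depending on $k,\theta,\beta$. Suppose first that exact samples are available.

By iii), the normalized fourth moment of a nonconstant affine function of $w$ is bounded by an absolute constant. By Chebyshev's inequality, polynomially many samples therefore give a correct scaling of all $X_i$ with probability at least $0.99$.

The scaled functions have polynomial oscillation on $K$. Indeed, let $u$ be a unit vector and $\sigma^2=\operatorname{Var}\langle u,w\rangle$. Each of the sets $K\cap\{\pm\langle u,w\rangle\ge1/3\}$ contains a ball of radius $1/3$, so it has measure at least $e^{-R}(3R)^{-m}$. On one of them, $\langle u,w\rangle$ is at least $1/3$ away from its mean. Hence iii) gives

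$$1/(3\sigma)\le1+R+m\log(3R).$$

Since $\|c_i(t)\|\le1/(\delta t)$, cutting the integral in (6) at $t_1=t_0+2\delta^{-3}$ changes it by at most $\delta/2$. For $t\le t_1$, the conditional law of $w$ given $Y_t$ has the nonnegative convex potential

$$V(w)+\frac t2\|X(w)-Y_t/t\|^2,\qquad w\in K.$$

This potential is bounded by a polynomial plus $\|B_t\|^2/t$. The last term has the $\chi^2_\ell$ distribution, so with probability at least $0.99$ it is polynomially bounded in all the draws below. Thus iv) applies to the conditional laws.

Draw $t$ uniformly from $[t_0,t_1]$, draw $Y_t$, and estimate the vectors $c_i(t)$ by sample covariances under the conditional law. Averaging $(t_1-t_0)|\langle c_i,c_j\rangle|$ over independent repetitions estimates $w_{ij}$. The same procedure at $t=t_0$, with sample means, estimates $d_{ij}$. All the variables averaged have polynomial ranges. By Hoeffding's inequality, polynomially many draws give every entry within $\delta$ with probability at least $0.99$.

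Finally, use iv) with $1/\eta$ equal to 100 times the total number of draws. The actual and exact draws can then be coupled so that all agree with probability at least $0.99$. The algorithm is stopped if it exceeds its time bound. □

Write $H_T=\bigcap_{i\in T}H_i$. Call a $k$-element set $S$ *$\theta$-isolated* if $|\mu(H_S)-\mu(H_T)|>\theta$ for every other $k$-element set $T$.

**Corollary 1.** Let $\ell$ be sufficiently large in terms of $k,\theta,\beta$. In time $O_{k,\theta,\beta}((\ell+R)^a)$ one can compute a graph $\Gamma$ with at most $\beta\ell^2$ edges such that, with probability at least $9/10$, every $\theta$-isolated set contains an edge of $\Gamma$.

Proof. Apply Theorem 1 with $\beta'=\beta/(2k^2)$, and suppose that the algorithm succeeds. Call a class *small* if it has fewer than $4k^2$ elements. Call a pair of classes $C,C'$, possibly equal, *dense* if more than $k^{-2}|C||C'|$ elements of $C\times C'$ are edges of $\Gamma_0$.

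Let $\Gamma$ consist of $\Gamma_0$, all pairs meeting a small class, and all pairs whose classes form a dense pair. For large $\ell$, the number of edges is at most

$$\tfrac12(1+k^2)\beta'\ell^2+4k^2M\ell\le\beta\ell^2.$$

If a failure of the algorithm produces more edges, or no output, return the empty graph.

Suppose that $S=\{i_1,\dots,i_k\}$ contains no edge of $\Gamma$. Choose $j_r$ independently and uniformly from the class of $i_r$. The probability that two of them are adjacent in $\Gamma_0$ is at most $\binom k2k^{-2}<1/2$. The probability that two of them coincide or that $j_1\in S$ is at most $(\binom k2+k)/(4k^2)\le1/4$. Hence (9) applies to $S$ and some $k$-element set $T\ne S$. So $S$ is not $\theta$-isolated. □

**Remark.** General decompositions of measures, such as [2] and [8], control correlations for most tuples of coordinates, and the variance budget used in (8) is familiar from that work. We need to control one prescribed tuple. Theorem 1 does so by covering all exceptional tuples with a sparse set of pairs.

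This is impossible for general measures. Take the $\ell=2^n-1$ nontrivial characters of a uniform point of $\mathbb Z_2^n$. Three of them are all positive with probability $1/4$ if they are linearly dependent, and $1/8$ otherwise. Covering all dependent triples requires $\ell(\ell-1)/6$ pairs.

## 4. CONVERGENCE RESULTS

We first record what can be achieved if either the time bound or log-concavity is given up.

**Theorem 2.** There are constants $c,C>0$, depending only on $I$, such that the following holds for every $P\in\mathcal P_\ell$ and $N\ge2$.

1. Let $r=(\ell\log N/N)^{1/2}\le c$. With probability at least $1-1/N$, $e(P,P_N)\le Cr$. The same bound holds for an estimate with values in $\mathcal P_\ell$, for which no time bound is claimed.

2. Let $h=(\ell^5\log^3N/N)^{1/6}\le c$. There is an estimate $Q_N$, a probability measure, for which $Q_N\{\xi\ge z\}$ can be evaluated in $O(N\ell)$ steps. With probability at least $1-2/N$, we have $e(P,Q_N)\le Ch$, and all problems (1) for $Q_N$ with $\alpha\ge\alpha_1$ are convex.

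Proof. Orthants have Vapnik–Chervonenkis dimension $\ell$. Hence $\Delta(P,P_N)\le Cr$ with probability at least $1-1/N$ [26]. In a countable subset of $\mathcal P_\ell$ that is dense in total variation, choose the first element whose $\Delta$-distance from $P_N$ is within $1/N$ of the infimum. Its distance from $P$ is at most $2\Delta(P,P_N)+1/N$. The first assertion now follows from (4) and Lemma 1.

For the second, put $L=4\sqrt{\log N}$ and let $P'$ be $P$ conditioned on $[-L,L]^\ell$. By ii), with probability at least $1-2/N$ all observations lie in this cube and $\Delta(P',P_N)\le Cr$. We work on this event.

Let $\eta$ be independent of $\xi$, with independent coordinates of density proportional to $(1-u^2)_+^3$. Let $G(z)$ and $\hat G(z)$ be the probabilities of $\{\xi+h\eta\ge z\}$ when $\xi$ has law $P'$ and $P_N$, respectively. By i), $G$ is log-concave. Differentiating the kernel shows that partial derivatives of order $j\le2$ are bounded by $Ch^{-j}$ for $G$ and $\hat G$, and by $Crh^{-j}$ for $G-\hat G$.

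For small $c$, on the convex set $\mathcal C=\{G>\alpha_1/2\}$ we therefore have

$$\|\nabla^2\log\hat G-\nabla^2\log G\|\le\kappa:=C\ell r/h^2.$$

The $i$th row and column of both Hessians vanish when $z_i\le-2L$. Consequently

$$\tilde G(z)=\hat G(z)\prod_{i=1}^\ell\exp\big(-\kappa(z_i+2L)_+^2\big)$$

is log-concave on $\mathcal C$. Each added factor is a one-dimensional survival function. So $\tilde G(z)=Q_N\{\xi\ge z\}$, where $Q_N$ is the law of a coordinatewise minimum of two independent vectors.

For $\alpha\ge\alpha_1$, the set $\{\tilde G\ge\alpha\}$ lies in $\mathcal C$ and hence is convex. It is also closed under decreasing the coordinates, so $\mathcal X_{Q_N}(\alpha)$ is convex.

Since $\hat G(z)=0$ if some $z_i>2L$, we have $|\tilde G-\hat G|\le16\kappa\ell L^2\le Ch$. Thus $Q_N$ is within $\Delta$-distance $Ch$ of the law of $\xi+h\eta$ under $P$. Adding $h\eta$ changes each $\varphi_P(b,\alpha)$ by at most $h$. Relation (4) and Lemma 1 finish the proof. □

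We come to the main theorem.

**Theorem 3.** There are an absolute constant $a'$ and constants $k_0,c>0$ depending only on $I$ with the following property. Let $k\ge k_0$, $\rho\in(0,1)$ and

$$\varepsilon=\rho\,(c/k)^{k+1}.$$

Suppose that an explicit log-concave estimate works in time $R(\ell)$ and that, for all large $\ell$,

$$\Pr\{e_k(P,Q)\le\varepsilon\}\ge1/2\qquad\text{for every }P\in\mathcal P_\ell.\tag{11}$$

Then the noisy parity problem with parameters $k,\rho$ can be solved in time $O_{k,\rho,I}(R(\ell)^{a'})$.

Proof. *Step 1: a log-concave distribution that carries the parity.* Let $\gamma$ be the standard normal density, $\bar\Phi(x)=\int_x^\infty\gamma$, and $\chi(u)=\frac12\tanh u$.

Given $\zeta$ drawn from (3), generate the coordinates $\xi_i$ independently as follows. Draw a standard normal $u$, keep it with probability $(1+\zeta_i\chi(u))/2$, and otherwise change its sign. The result has density $\gamma(u)(1+\zeta_i\chi(u))$. Averaging over $\zeta$ shows that $\xi$ has the law $P_S$ with density

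$$(1+q(z))\prod_{i=1}^\ell\gamma(z_i),\qquad q(z)=\rho\prod_{i\in S}\chi(z_i).$$

This procedure does not use $S$.

Since $|\chi|,|\chi'|,|\chi''|\le1/2$, we have $|q|\le2^{-k}$, $\|\nabla q\|^2\le k4^{-k}$ and $\|\nabla^2q\|\le k2^{-k}$. For $k\ge4$,

$$\|\nabla^2\log(1+q)\|\le\frac k{2^k-1}+\frac k{(2^k-1)^2}<\frac12.$$

Every coordinate of $\xi$ is standard normal. Hence $P_S\in\mathcal P_\ell$.

*Step 2: an accurate estimate isolates $S$.* Since $\chi$ is odd, for every $k$-element set $T$,

$$G_T(x):=P_S\{\xi_i\ge x,\ i\in T\}=\bar\Phi(x)^k+1_{\{T=S\}}\,\rho J(x)^k,\qquad J(x)=\int_{|x|}^\infty\chi\gamma.\tag{12}$$

The function $G_T$ is strictly decreasing and $(k/2)$-Lipschitz. As $\chi$ is increasing, $J(x)\ge c_0\bar\Phi(|x|)$ with $c_0=2J(0)>0$.

Let $\alpha_0$ be the midpoint of $I$, and define $x_0$ by $\bar\Phi(x_0)^k=\alpha_0$. For large $k$ we have $x_0<0$ and $\bar\Phi(|x_0|)=1-\alpha_0^{1/k}\ge(1-\alpha_0)/k$. Put

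$$\theta=\rho J(x_0)^k,\qquad c=\min\{1/4,\ c_0(1-\alpha_0)\}.$$

Then $4k\varepsilon\le\theta\le2^{-k}$. The levels $G_T(x_0+\varepsilon)$ and $G_T(x_0-2\varepsilon)$ are within $2^{1-k}$ of $\alpha_0$. They lie in $I$ if $k_0$ is large enough.

Suppose that $e_k(P_S,Q)\le\varepsilon$. At the first of these levels, the optimal value for $Q$ with the constraints from $T$ is at least $x_0$. At the second it is at most $x_0-\varepsilon$. Therefore

$$G_T(x_0+\varepsilon)\le Q\{\xi_i\ge x_0,\ i\in T\}<G_T(x_0-2\varepsilon).$$

The middle term thus differs from $G_T(x_0)$ by at most $k\varepsilon\le\theta/4$. By (12), its value for $S$ exceeds its value for every other $T$ by at least $\theta/2$.

The events $\{\xi_i\ge x_0\}$ pull back to half-spaces $H_i$ in the convex model of $Q$. For these half-spaces, $S$ is $(\theta/4)$-isolated.

*Step 3: recovery of $S$.* One trial consists of the following operations. Choose a uniform random permutation of the coordinates. Run the estimate on fresh observations from Step 1, all permuted in this way. Apply Corollary 1 to its output, with $\theta/4$ in place of $\theta$ and with $\beta=1/(100k^2)$. Undo the permutation in the resulting graph.

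The law of this graph is invariant under all permutations that preserve $S$. So the probability that a pair is an edge depends only on the number $j\in\{0,1,2\}$ of its elements in $S$. Denote it by $p_j$. By (11), Step 2 and Corollary 1, for large $\ell$,

$$p_2\ge\frac{9/20}{\binom k2}\ge\frac{0.9}{k^2},\qquad p_0\le\frac{\beta\ell^2}{\binom{\ell-k}2}\le\frac{0.03}{k^2}.$$

After $O(k^4\log\ell)$ independent trials, all edge frequencies are within $0.1/k^2$ of their expectations with probability at least $9/10$.

At least one of the thresholds $0.3/k^2$ and $0.7/k^2$ is at distance at least $0.2/k^2$ from $p_1$. The pairs whose frequency exceeds that threshold are either exactly the pairs contained in $S$, or exactly the pairs meeting $S$. In both cases, $S$ is the set of vertices of maximal degree.

The two thresholds give two candidates for $S$. Discard a candidate that does not have $k$ elements. For a $k$-element set $T$, the mean of $\prod_{i\in T}\zeta_i$ equals $\rho$ if $T=S$ and $0$ otherwise. A further $O(\rho^{-2})$ observations select the right candidate with probability at least $9/10$.

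The total time is $O_{k,\rho,I}(R(\ell)^a\log\ell)$, after enlarging the absolute constant $a$ if necessary. □

**Corollary 2.** Assume (SP). For every explicit log-concave estimate working in time polynomial in $\ell$, there is $\varepsilon>0$ such that

$$\sup_{P\in\mathcal P_\ell}\Pr\{e(P,Q)>\varepsilon\}>1/2\qquad\text{for infinitely many }\ell.$$

Proof. Otherwise (11) holds for every $k\ge k_0$ and every $\rho$. Theorem 3 then solves all these parity problems with one exponent of $\ell$. The cases $k<k_0$ are solved by exhaustive search. This contradicts (SP). □

**Remarks.**

1. With $N=\ell^2$ observations, the errors in the first assertion of Theorem 2 tend to zero. So does the error of the estimate in [12] based on the sample mean, when a shape from $\mathcal P_\ell$ is known. Corollary 2 applies to $N=\ell^C$ for every fixed $C$.

2. Under the stronger conjecture that the parity problem with $\rho=1/2$ needs an exponent linear in $k$, Theorem 3 shows that accuracy $\varepsilon$ needs an exponent of order at least $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

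3. The proof uses only that the events $\{\xi_i\ge x_0\}$ are computable half-spaces in a convex model. It therefore also applies to explicitly given projective images of such models, and to their images under continuous increasing transformations of the coordinates with efficiently computable inverses.

## 5. APPLICATIONS TO CONSTRAINTS WITH RANDOM COEFFICIENTS

The constraint $P\{\langle\xi,x\rangle\le b\}\ge\alpha$ is convex when $P$ is symmetric and log-concave and $\alpha\ge1/2$ [19]. The natural error here is

$$\Delta^*(P,Q)=\sup\{|P(H)-Q(H)|:\ H\text{ a half-space}\}.$$

For the empirical measure it is again $O((\ell\log N/N)^{1/2})$ with high probability [26].

We use the problem of *continuous learning with errors* (CLWE), with $\omega=\sqrt{8\pi n}$. One observes independent pairs $(y,\vartheta)$, where $y$ is standard normal in $\mathbb R^n$, and must distinguish two cases:

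a) $\vartheta$ is uniform modulo $2\pi$ and independent of $y$;

b) $\vartheta=\omega\langle v,y\rangle+\eta$ modulo $2\pi$, where $v$ is a fixed unknown unit vector and $\eta$ is independent standard normal noise.

By [4], an efficient algorithm for this problem gives an efficient quantum algorithm that approximates the length of a shortest vector in every $n$-dimensional lattice within a polynomial factor.

We need two more published results. Let $\lambda$ be the least constant such that $\operatorname{Var}q(X)\le\lambda\,\mathsf E\|\nabla q(X)\|^2$ for all locally Lipschitz $q$.

v) For log-concave $X$ in $\mathbb R^\ell$, $\ell\ge2$, we have $\lambda\le C\|\operatorname{Cov}X\|\log\ell$ [15].

vi) $\operatorname{Var}(\mathsf E_tq(X))\le t\lambda\operatorname{Var}q(X)$. This follows from Theorem 1.1 of [17].

**Theorem 4.** Let $c>0$. Suppose that an explicit log-concave estimate works in polynomial time and satisfies $\Pr\{\Delta^*(P,Q)\le\ell^{-c}\}\ge1/2$ for all symmetric $P\in\mathcal P_\ell$ and all large $\ell$. Then CLWE can be solved in polynomial time.

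Proof. Let $n$ be large, $\ell=n^{\max(30,\lceil3/c\rceil)}$ and $\tau=1/(4\omega^2)$. Extend $y$ to $\mathbb R^\ell$ by independent standard normal coordinates, and extend $v$ by zeros.

As in [4] we use rejection sampling. Accept $y$ with probability $(1+\tau\sqrt e\cos\vartheta)/2$. In case a) the accepted vectors are standard normal. In case b) their law $P$ has density proportional to

$$e^{-\|y\|^2/2}\big(1+\tau\cos(\omega\langle v,y\rangle)\big).$$

The second derivative of $\log(1+\tau\cos\omega s)$ is at most $1/2$ in absolute value. So $P$ is a symmetric member of $\mathcal P_\ell$. Also, the mean of $\cos(\omega\langle v,y\rangle)$ under $P$ is at least $\tau/3$.

For $X$ with an explicit log-concave law $Q$, put $A_t=\operatorname{Cov}_tX$, $t_0=n^{-5}$ and $t_1=n^5$. Define the quartic form

$$F(u)=\int_{t_0}^{t_1}\operatorname{Var}\big(\|A_tu\|^2\big)\,dt.$$

Let $\bar F$ be its mean over the unit sphere, and put $\theta=n^{-13}$. We claim that in case b),

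$$\Delta^*(P,Q)\le\ell^{-c}\quad\Longrightarrow\quad F(v)>\theta\ \text{ and }\ \bar F\le\theta/20.\tag{13}$$

Assume the left-hand side. The laws of $\langle u,X\rangle$, $\|u\|=1$, tend uniformly to the standard normal law as $n\to\infty$. Weak convergence of log-concave laws implies convergence of moments [24]. Hence their variances tend uniformly to 1, and $\lambda\le C\log\ell$ by v). Integration by parts on $[-n,n]$ gives

$$\mathsf E\cos(\omega\langle v,X\rangle)\ge\tau/3-O(n\omega\ell^{-c}+e^{-n^2/2})\ge\tau/4.\tag{14}$$

We compare $\langle v,X\rangle$ with a normal variable by a martingale coupling, as in [9]. By (5), $d\,\mathsf E_t\langle v,X\rangle=\|A_tv\|\,dW_t'$ for a scalar Brownian motion $W'$. Put $s(t)^2=\mathsf E\|A_tv\|^2$. The variable

$$Z=\mathsf E\langle v,X\rangle+\int_{t_0}^{t_1}s(t)\,dW'_t$$

is normal. By orthogonality of martingale increments, vi), ii), and the inequality $(p-q)^2\le|p^2-q^2|$ for $p,q\ge0$,

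$$\begin{aligned}\mathsf E(\langle v,X\rangle-Z)^2&\le2t_0\lambda+\int_{t_0}^{t_1}\mathsf E\big|\|A_tv\|^2-s(t)^2\big|\,dt+1/t_1\\&\le2t_0\lambda+\sqrt{t_1F(v)}+1/t_1.\end{aligned}$$

If $F(v)\le\theta$, this is at most $2n^{-4}$. Then $\operatorname{Var}Z\ge1/2$, and

$$\mathsf E\cos(\omega\langle v,X\rangle)\le e^{-\omega^2/4}+\sqrt2\,\omega n^{-2}=o(\tau).$$

This contradicts (14). Hence $F(v)>\theta$.

For a symmetric matrix $B$, the spherical mean of $\langle u,Bu\rangle^2$ is

$$\frac{(\operatorname{tr}B)^2+2\operatorname{tr}B^2}{\ell(\ell+2)}.$$

Take $B=A_t^2-\mathsf EA_t^2$. By ii), $\operatorname{tr}B^2\le\ell t^{-4}$. Put $\tilde X=X-\mathsf E_tX$. As a function of $Y_t$, the quantity $\operatorname{tr}A_t^2$ has derivative

$$2\operatorname{Cov}_t(\langle\tilde X,A_t\tilde X\rangle,\langle u,X\rangle)$$

in the unit direction $u$. By ii), the two conditional variances are at most $4\ell t^{-4}$ and $1/t$. So the squared gradient is at most $16\ell t^{-5}$.

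The Poincaré constant of the independent sum $Y_t=tX+B_t$ is at most $t^2\lambda+t$. Thus $\mathsf E(\operatorname{tr}B)^2\le16\ell(\lambda t^{-3}+t^{-4})$. Integration gives $\bar F\le Cn^{15}(\log\ell)/\ell=o(\theta)$, which proves (13).

One trial of the algorithm is as follows. Apply one uniform random orthogonal map to fresh accepted vectors and run the estimate. By the sampling procedure in the proof of Theorem 1, compute a form $\hat F$ that is within $\theta/100$ of $F$ on the unit sphere with probability at least $9/10$. For $\hat F$ we take an average of terms

$$\tfrac12(t_1-t_0)\big(\|\hat Au\|^2-\|\hat A'u\|^2\big)^2,$$

where $\hat A,\hat A'$ are sample covariance matrices for two independent copies of $Y_t$ at a common uniform time $t$. This form is always nonnegative and has polynomially bounded coefficients. Replace it by zero if its spherical mean exceeds $\theta/10$ or the procedure exceeds its time bound. Finally undo the orthogonal map, and call the result $F^*$.

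Let $\bar m\le\theta/10$ be the spherical mean of $\mathsf EF^*$, and consider the form $\mathsf EF^*(u)-\bar m\|u\|^4$.

In case a), the input of the estimate is independent of the orthogonal map. So $\mathsf EF^*$ is rotation invariant and the form vanishes.

In case b), (13) gives $\mathsf EF^*(v)\ge\frac12\cdot\frac9{10}\cdot0.99\,\theta\ge0.4\,\theta$. The form is then at least $0.3\,\theta$ at $v$, so one of its coefficients has absolute value at least $0.3\,\theta\ell^{-4}$.

By Hoeffding's inequality, polynomially many trials distinguish the two cases. □

## 6. CONCLUSION

The location model of [12] gives an estimate that is at once accurate, log-concave and easy to compute. For an unknown shape in $\mathcal P_\ell$, accuracy can be combined with either of the other two properties. Under (SP), no explicit estimate has all three uniformly as the dimension grows. A method that obtains convexity by fitting such a measure must therefore restrict the shape further, or let the exponent of its running time grow with the required accuracy.

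The lower bounds do not cover measures available only through a sampler, or all quasi-concave measures. They also leave room for convex approximations of particular families of constraints, as Theorem 2 shows. We do not know whether, for each fixed $\varepsilon$, some explicit log-concave estimate attains accuracy $\varepsilon$ on $\mathcal P_\ell$ in time $\ell^{C(\varepsilon)}$.
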